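# Sample-Adaptive Zeroth-Order Optimization with Near-Optimal Sampling Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimizers can reduce their variance by learning which training examples to query. However, the cost of learning this allocation has been unknown. Wan et al. (2026) bound the regret against the minimum-variance sampling oracle by $O(T^{9/10})$ over $T$ steps, which leaves an $O(T^{-3/5})$ correction in their convergence theorem. We propose *pairwise transfer*, a sampler that compares two consecutive directional differences and moves a little probability between the two examples. It needs no extra function evaluations and stores $N$ probabilities. Under the same smoothness assumptions, and for losses that are bounded below, we prove regret $O(T^{5/8}\sqrt{\log T})$ and a correction of $O(T^{-7/8}\sqrt{\log T})$. These rates also hold for any losses whose gradients have a bounded fourth moment along the trajectory. The exponent $5/8$ is optimal: on one fixed quadratic problem, every sampler driven by directional differences has regret $\Omega(T^{5/8})$.

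## 1 Introduction

ZO methods train a model from loss values alone, which allows fine-tuning with little more memory than inference (Malladi et al., 2023). Their updates are noisy, and part of the noise comes from the choice of training example. That part is smallest when examples are drawn in proportion to their current gradient norms.

Wan et al. (2026) showed that this allocation can be learned from the differences the optimizer computes anyway. Their method, SAZO, keeps one moving average per example. Its quality is measured by the *sampling regret*, the cumulative excess second moment over an oracle that uses the best allocation at every step. For step sizes of order $T^{-1/2}$, their Theorems 1 and 2 give regret $O(T^{9/10})$. The relative excess over the oracle's convergence term therefore decays only as $T^{-1/10}$. This leaves two questions.

> **A.** How small can the sampling regret be when the sampler learns from directional differences?
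>
> **B.** Can that rate be reached with two evaluations per step and $O(N)$ scalars?

Two obstacles arise. **First, the feedback is noisy and its scale is unknown.** We compare consecutive importance-weighted differences instead of estimating gradient norms. A Gaussian identity shows that the resulting update contracts the excess variance at the same rate at every scale.

**Second, small gradient norms are hard to track.** An example with a small gradient is rarely queried, yet a small movement of the model can multiply its importance. We show that these two effects seldom coincide. If the example has appreciable curvature, isotropic ZO noise pushes its gradient away from zero. Only the mean update can hold it there, and the descent inequality limits the mean update. This argument uses the Lipschitz Hessians that Wan et al. assume in order to control finite differences.

The contributions are as follows.

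- We introduce pairwise transfer, which has the query and storage cost of SAZO and a single sampling parameter.
- We prove regret $O(T^{5/8}\sqrt{\log T})$ and the corresponding convergence bound. For losses bounded below, no hypothesis on the trajectory is needed. Under only the second-moment hypothesis of Wan et al., we obtain $O(T^{2/3})$.
- We prove a lower bound of $\Omega(T^{5/8})$, which answers both questions up to a factor $\sqrt{\log T}$.

## 2 Related work

**Adaptive sampling in first-order optimization.** Namkoong et al. (2017) and Borsos et al. (2018) learn sampling distributions from bandit feedback and compete with the best fixed one. Zhao et al. (2025) allow moving comparators, with bounds that depend on their total variation. The closest first-order result is Avare (El Hanchi and Stephens, 2020). It competes with the per-step oracle and has regret $O(T^{1-\delta/3})$ for steps of order $t^{-\delta}$, using exact and bounded gradient norms. At $\delta=1/2$ this is $O(T^{5/6})$. El Hanchi and Stephens (2021) treat strongly convex problems without bounded gradients. Our probability floor follows these two papers.

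**Zeroth-order optimization.** The Gaussian estimator and its descent analysis go back to Ghadimi and Lan (2013) and Nesterov and Spokoiny (2017). We take the protocol, the regret and the reduction from convergence to regret from Wan et al. (2026). Control-variate methods have faster stationarity rates for fixed $N$ (Ji et al., 2019). They change the estimator and store parameter-sized vectors, so our optimality claims do not concern them.

**Related techniques.** The update resembles pairwise imitation dynamics (Schlag, 1998). Our occupation bound is a discrete form of the Itô–Tanaka argument (Revuz and Yor, 1999, Chapter VI). The growth condition below is of the type studied by Khaled and Richtárik (2023). Bounding a learner's information by its regret is a known lower-bound principle in adaptive control (Ziemann and Sandberg, 2022).

## 3 Zeroth-order optimization with pairwise transfer

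Let $F=N^{-1}\sum_{i=1}^Nf_i$ on $\mathbb R^d$. At step $t$, a sampler chooses a positive probability vector $p_t$. The optimizer draws $I_t\sim p_t$ and an independent $z_t\sim\mathcal N(0,I_d)$, and sets

$$
s_t=\frac{f_{I_t}(x_t+\mu_tz_t)-f_{I_t}(x_t-\mu_tz_t)}{2\mu_t},\qquad
x_{t+1}=x_t-\eta\frac{s_t}{Np_{I_t,t}}z_t. \tag{1}
$$

The initial point $x_1$ and the radii $\mu_t\in(0,\mu]$ are deterministic.

### 3.1 Importance-weighted updates

Write $n=d+2$, $a_i(x)=\|\nabla f_i(x)\|$ and $\bar a=N^{-1}\sum_ia_i$, and define

$$
v(x,p)=\frac1{N^2}\sum_i\frac{a_i(x)^2}{p_i},\qquad \rho(x,p)=v(x,p)-\bar a(x)^2. \tag{2}
$$

Up to finite-difference error, the gradient estimator in (1) has second moment $nv$. Its infimum over $p$ is $n\bar a^2$. The ratios $r_i=a_i/(Np_i)$ have mean $\bar a$ under $p$, and $\rho$ is their variance:

$$
\rho=\sum_ip_i(r_i-\bar a)^2=\frac12\sum_{i,j}p_ip_j(r_i-r_j)^2. \tag{3}
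$$

The sampler's task is thus to equalize the ratios.

### 3.2 Comparing examples through directional differences

**A scale-free comparison.** Let $h(u,w)=(u^2-w^2)/(u^2+w^2)$, with $h(0,0)=0$. For independent standard normals $Z,Z'$ and $r_i+r_j>0$,

$$
\mathbb E\,h(r_iZ,r_jZ')=\frac{r_i-r_j}{r_i+r_j}. \tag{4}
$$

Moving mass $\beta h$ from $j$ to $i$ changes $v$ by $-\beta h(r_i^2-r_j^2)$ to first order. When $i$ and $j$ are drawn from $p$, (3) and (4) show that this change has mean exactly $-2\beta\rho$.

> **Algorithm 1: Pairwise transfer**
>
> **Input:** $x_1$, an even horizon $T$, step size $\eta$, radii $\mu_t$, and $\varepsilon\in(0,1/100]$.
>
> Set $\beta=\varepsilon/(100N)$ and let $p_1$ be uniform. For $t=1,3,\dots,T-1$:
>
> 1. Set $p_{t+1}=p_t$ and perform (1) at times $t$ and $t+1$.
> 2. Compute $h_t=h\big(s_t/p_{I_t,t},\ s_{t+1}/p_{I_{t+1},t}\big)$.
> 3. Form $p'=p_t+\beta h_t(\mathbf e_{I_t}-\mathbf e_{I_{t+1}})$.
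> 4. Set $p_{t+2}=p'$ if $\min_ip'_i\ge\varepsilon/N$, and $p_{t+2}=p_t$ otherwise.

**Query and storage cost.** The only evaluations are those in (1). The sampler keeps $p_t$, one index and one difference.

### 3.3 Convergence analysis

We use the smoothness assumption of Wan et al., with common upper bounds on the per-example constants.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, and every $\nabla^2f_i$ is $H$-Lipschitz in operator norm, where $L,H>0$. The objective $F$ is $L_F$-smooth and satisfies $F\ge F_*$.

A subscript $t$ denotes evaluation at $(x_t,p_t)$. Put $\Delta_F=F(x_1)-F_*$ and

$$
\mathrm{Regret}_T=n\sum_{t=1}^T\mathbb E\rho_t,\qquad
\mathcal D_T=\frac nT\sum_{t=1}^T\mathbb E\bar a_t^2,\qquad
\Psi_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^2.
$$

The finite-horizon bounds use the parameters

$$
\tau=L\eta\sqrt n,\quad \nu=H\mu^2n^{3/2},\quad \ell=\log(1+1/\varepsilon),\quad
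\kappa=\frac{L^2\eta^2}{\varepsilon\beta^2},\quad
\alpha=\frac{\ell\tau^2}\beta+\frac{\tau^3}{\varepsilon\beta^2},
$$

and the moments $M_k=T^{-1}\sum_{t\le T}\mathbb EG_t^k$ of $G(x)=\bar a(x)+\nu/\tau$.

**Theorem 1 (Sampling regret).** There are universal constants $c_0,C>0$ such that, under Assumption 1 and $\tau\le c_0\beta$, Algorithm 1 satisfies both

$$
\frac{\mathrm{Regret}_T}{nT}\le C\left[\frac{v_1}{\beta T}+\Big(\varepsilon+\frac{\tau^2}{\varepsilon\beta}\Big)M_2+\kappa\Psi_T\right] \tag{5}
$$

and

$$
\begin{aligned}
\frac{\mathrm{Regret}_T}{nT}\le C\bigg[&\frac{v_1+\ell G_1^2}{\beta T}+(\varepsilon+\alpha)M_2+\kappa\Psi_T\\
&+\frac\ell\beta\Big(L\eta\sqrt{M_2\Psi_T}+\sqrt{\tau M_4/T}\Big)+\frac{\alpha^2H^2}{\beta L^4}M_4\bigg].
\end{aligned} \tag{6}
$$

When $\Psi_T$ is of order $\eta$, the main trade-off in (6) is between $\varepsilon$ and $\ell\eta^{3/2}/\varepsilon$. Balancing them gives the next theorem.

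**Theorem 2 (Convergence).** Fix a problem satisfying Assumption 1. Run Algorithm 1 with $\eta=c_\eta T^{-1/2}$ and $\mu=O(T^{-1/4})$, in either of two regimes:

- **(a)** $\varepsilon=T^{-3/8}\sqrt{\log T}$, and $T^{-1}\sum_t\mathbb E\bar a_t^4=O(1)$.
- **(b)** $\varepsilon=T^{-1/3}$, and $\mathcal D_T=O(1)$.

Then, as $T\to\infty$, $\mathrm{Regret}_T=O(\varepsilon T)$ and

$$
\Psi_T\le\frac1{\sqrt T}\Big(\frac{\Delta_F}{c_\eta}+\frac{L_Fc_\eta\mathcal D_T}2\Big)+O\big(\varepsilon T^{-1/2}+\mu^2T^{-1/4}\big). \tag{7}
$$

The moment hypothesis in (a) holds automatically if there are $K_0,K_1\ge0$ with

$$
\bar a(x)^2\le K_0+K_1(F(x)-F_*)\qquad\text{for all }x. \tag{8}
$$

In particular, it holds if every $f_i$ is bounded below, or if the gradients are bounded.

Regime (a) gives regret $O(T^{5/8}\sqrt{\log T})$. With $\mu=O(T^{-5/16})$, its correction in (7) is $O(T^{-7/8}\sqrt{\log T})$.

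The constants are uniform for $c_\eta$ in compact subsets of $(0,\infty)$. At $c_\eta=\sqrt{2\Delta_F/(L_F\mathcal D_T)}$, the first term of (7) is the oracle term $\sqrt{2L_F\Delta_F\mathcal D_T/T}$. As in Wan et al., this particular tuning is conditional, because $\mathcal D_T$ depends on the run. Inequality (7) itself holds for every $c_\eta$.

| Method | Hypothesis besides smoothness | Regret | Correction at small radius |
|---|---|---|---|
| Avare | Exact, bounded gradient norms | $T^{5/6}$ | not stated |
| SAZO | Bounded second moment | $T^{9/10}$ | $T^{-3/5}$ |
| Theorem 2(b) | Bounded second moment | $T^{2/3}$ | $T^{-5/6}$ |
| Theorem 2(a) | (8), or bounded fourth moment | $T^{5/8}\sqrt{\log T}$ | $T^{-7/8}\sqrt{\log T}$ |

*Table 1: Upper bounds for inverse-square-root step sizes on a fixed problem.*

## 4 Optimality of the regret exponent

Call a sampler *difference-based* if $p_t$ is a function of $(I_k,s_k)_{k<t}$ and an independent random seed. Its memory and computation are unrestricted. SAZO and Algorithm 1 are both difference-based.

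For orthonormal $u,w\in\mathbb R^d$, take $N=3$, $x_1=0$ and

$$
f_1(x)=w^\top x,\qquad f_2(x)=-w^\top x,\qquad f_3(x)=\tfrac12(1+u^\top x)^2. \tag{9}
$$

This problem satisfies Assumption 1. It also satisfies (8), since $\bar a^2\le2/3+2F$.

**Theorem 3 (Lower bound).** Let $\eta=c_\eta T^{-1/2}$. There are $c>0$ and $T_0$, depending only on $c_\eta$, such that the following hold for $T\ge T_0$.

- **(a)** For all $d\ge2$ and all orthonormal $u,w$, every difference-based sampler has $\mathrm{Regret}_T\ge c\,nT^{5/8}$ on (9).
- **(b)** Suppose the sampler also sees all past directions and iterates. If $d$ is large enough in terms of $T$, the same bound holds for some pair $u,w$.

On (9), the projection of Algorithm 1 onto $(u,w)$ is the two-dimensional run, with the same $\rho_t$. Theorem 2 therefore gives $\mathrm{Regret}_T=O(nT^{5/8}\sqrt{\log T})$ uniformly in $d,u,w$. Both parts of Theorem 3 are tight up to $\sqrt{\log T}$.

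## 5 Conclusion

Pairwise transfer lowers the sampling-regret exponent from $9/10$ to $5/8$ at the query and storage cost of SAZO, and no difference-based sampler has a smaller exponent. Three gaps remain. The bounds differ by $\sqrt{\log T}$. With only a second-moment hypothesis, we prove the exponent $2/3$. Finally, the lower bound does not cover samplers that use the two loss values separately. The results are theoretical, and we report no experiments.

## AI use statement

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

## References

- Z. Borsos, A. Krause and K. Y. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018.
- P. Diaconis, M. Eaton and S. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scand. J. Statist.* 19, 1992.
- A. El Hanchi and D. A. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. *NeurIPS*, 2020.
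- A. El Hanchi and D. A. Stephens. Stochastic reweighted gradient descent. arXiv:2103.12293, 2021.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.
- K. Ji, Z. Wang, Y. Zhou and Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.
- T. Jiang. How many entries of a typical orthogonal matrix can be approximated by independent normals? *Ann. Probab.* 34, 2006.
- A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- H. Namkoong, A. Sinha, S. Yadlowsky and J. Duchi. Adaptive sampling probabilities for non-smooth optimization. *ICML*, 2017.
- Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.
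- D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
- K. Schlag. Why imitate, and if so, how? *J. Econom. Theory* 78, 1998.
- H. Wan, Y. Li, W. Lin and C. Fang. Sample-adaptive zeroth-order post-training. arXiv:2610.12566, 2026.
- B. Zhao et al. Adaptive client sampling in federated learning via online learning with bandit feedback. *JMLR* 26, 2025.
- I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

## Appendix A. Proof of the regret bounds

Throughout, $C$ is a universal constant that may change between lines. It does not depend on $c_0\le1$, which is chosen last and small enough for the absorptions below.

Let $\mathcal F_t$ be the history before step $t$, with conditional expectation $\mathbb E_t$. Quantities without a time index are taken at time $t$. Write $\langle\xi\rangle=N^{-1}\sum_i\xi_i$ for averages over examples and $\mathbb A[\xi]=T^{-1}\sum_{t\le T}\mathbb E\xi_t$ for averages over time. Set

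$$
g_i=\nabla f_i(x_t),\quad \pi_i=Np_i\ge\varepsilon,\quad W=G^2+\rho,\quad R_{ij}=r_i+r_j+G,\quad \omega_{ij}=\pi_i^{-1}+\pi_j^{-1}.
$$

We freely use $\|\nabla F\|\le\bar a\le G$, $\nu\le\tau G$, $v\le W$ and $L\eta\le\tau\le c_0\beta\le c_0\varepsilon$.

### A.1 Supporting moment bounds

Since $r_i\le N\bar a/\varepsilon=\bar a/(100\beta)$,

$$
R_{ij}\le G/\beta,\qquad \rho\le v\le G^2/\beta,\qquad
\sum_{i,j}p_ip_jR_{ij}\le3G,\qquad \sum_{i,j}p_ip_jR_{ij}^2\le9W. \tag{10}
$$

From (3) and $1/N\le p_i/\varepsilon$,

$$
\langle r\rangle\le\langle r^2\rangle^{1/2}\le\bar a+\sqrt{\rho/\varepsilon},\qquad
\sum_{i,j}p_ip_j\omega_{ij}R_{ij}^2\le6(\langle r^2\rangle+v+G^2)\le C(G^2+\rho/\varepsilon). \tag{11}
$$

The triangle inequality for standard deviations gives

$$
\big|\sqrt{\rho(x,p)}-\sqrt{\rho(y,p)}\big|^2\le\sum_ip_i\frac{(a_i(x)-a_i(y))^2}{\pi_i^2}\le\frac{L^2\|x-y\|^2}\varepsilon. \tag{12}
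$$

By Taylor's theorem, $s_t=z_t^\top g_{I_t}+b_t$ with $|b_t|\le H\mu^2\|z_t\|^3/6$. Given $\mathcal F_t$ and $I_t$, the error $b_t$ has $L^2$ norm at most $\nu$ and $L^8$ norm at most $C\nu$. In particular,

$$
\|\mathbb E_t[x_{t+1}-x_t]+\eta\nabla F\|\le\eta\nu. \tag{13}
$$

For odd $t$, the pair $(I_t,I_{t+1})$ has conditional law $p\otimes p$ and is independent of $(z_t,z_{t+1})$. Let $\mathbb E_{ij}$ condition on $\mathcal F_t$ and on this pair being $(i,j)$.

**Lemma 1 (Motion).** Let $D_t=L\|x_{t+1}-x_t\|$. For odd $t$ and $D=D_t+D_{t+1}$, we have $(\mathbb E_{ij}D^4)^{1/4}\le C\tau R_{ij}$ and

$$
\mathbb E_tD^k\le C\tau G^k\quad(1\le k\le4),\qquad
\mathbb E_tD^k\le C\tau^2W(\tau G/\beta)^{k-2}\quad(2\le k\le4). \tag{14}
$$

The bounds (14) also hold with $D=D_t$ at every $t$.

*Proof.* Given $I_t=i$, Cauchy–Schwarz bounds the $L^4$ norm of $D_t$ by $C\tau(a_i+\nu)/\pi_i\le C\tau(r_i+G)$. Given the first step and $I_{t+1}=j$, the corresponding bound for $D_{t+1}$ is $C\tau(r_j+G+D_t/\varepsilon)$. The first claim follows because $\tau\le\varepsilon$. For either choice of $D$, we obtain $\mathbb E_tD^k\le C\tau^k\sum p_ip_jR_{ij}^k$. Now apply (10). ∎

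As $G$ is $L$-Lipschitz, (14) gives

$$
\mathbb E_tG_{t+1}^4\le(1+C\tau)G_t^4. \tag{15}
$$

The expectations below are therefore finite. For odd $t$, (12) and (14) give $\mathbb E_t\rho_{t+1}\le2\rho+C\tau^2W/\varepsilon\le3\rho+\varepsilon G^2$. Hence

$$
\sum_{t\le T}\mathbb E\rho_t\le4\sum_{t\text{ odd}}\mathbb E\rho_t+\varepsilon TM_2. \tag{16}
$$

### A.2 The Gaussian comparison

In A.2–A.4, $t$ is odd, $D=D_t+D_{t+1}$, and a superscript $+$ denotes time $t+2$.

**Lemma 2 (Comparison).** The mean $\bar h_{ij}=\mathbb E_{ij}h_t$ satisfies

$$
|(r_i+r_j)\bar h_{ij}-(r_i-r_j)|\le CR_{ij}\sqrt{\tau\omega_{ij}}.
$$

*Proof.* We may assume $r_i+r_j>0$. The ratio $Z'/Z$ is standard Cauchy, so $\mathbb E(1+c^2Z'^2/Z^2)^{-1}=(1+c)^{-1}$ for $c\ge0$. This proves (4) when $r_i>0$, and the case $r_i=0$ is immediate.

Put $\xi=(z_t^\top g_i/\pi_i,\ z_{t+1}^\top g_j/\pi_j)$ and $\xi'=(s_t/\pi_i,\ s_{t+1}/\pi_j)$. Then $\xi$ has the law of $(r_iZ,r_jZ')$, and $h_t=h(\xi')$. The two vectors differ through the Taylor errors and the motion $D_t$. Lemma 1 therefore gives

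$$
(\mathbb E_{ij}\|\xi-\xi'\|^2)^{1/2}\le C\tau\omega_{ij}R_{ij}.
$$

The function $h$ is scale-invariant and 2-Lipschitz on the unit circle, so

$$
|h(\xi)-h(\xi')|\le\min\{2,\,4\|\xi-\xi'\|/\|\xi\|\}\le3\sqrt{\|\xi-\xi'\|/\|\xi\|}.
$$

By Hölder's inequality, its expectation is at most

$$
3(\mathbb E_{ij}\|\xi-\xi'\|^2)^{1/4}(\mathbb E_{ij}\|\xi\|^{-2/3})^{3/4}\le C\sqrt{\tau\omega_{ij}R_{ij}/(r_i+r_j)}.
$$

Here we bounded $\|\xi\|$ below by its coordinate of larger variance and used $\mathbb E|Z|^{-2/3}<\infty$. Multiply by $r_i+r_j\le R_{ij}$. ∎

### A.3 The effect of one transfer

**Lemma 3 (Contraction).** Let $y$ be $\mathcal F_t$-measurable and put $X=L^2\|x_t-y\|^2/\varepsilon$. Then:

- **(i)** $\mathbb E_t\rho(y,p^+)\le\rho(y,p)-\frac54\beta\rho+C\beta(\varepsilon G^2+X)$.
- **(ii)** $\mathbb E_t[v(x^+,p^+)-v(x^+,p)]\le-\beta\rho+C\beta\varepsilon G^2$.
- **(iii)** $\mathbb E_t[1/\pi_k^+]\le(1-\beta)/\pi_k+32\beta G/(a_k+\varepsilon G)$ for every $k$.

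*Proof.* Let $\lambda_j=\mathbf1\{\pi_j<2\varepsilon\}$, so that $\sum_jp_j\lambda_j\le2\varepsilon$. A transfer is refused only if the example losing mass has $\lambda_j=1$. In all cases, therefore,

$$
p_k^+-p_k\ge\beta\big[\mathbf1\{I_t=k\}(h_t-\lambda_{I_{t+1}})+\mathbf1\{I_{t+1}=k\}(-h_t-\lambda_{I_t})\big].
$$

Also $|p_k^+-p_k|\le p_k/100$ and $\mathbb E_t(p_k^+-p_k)^2\le2\beta^2p_k$. Using $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, we get

$$
\mathbb E_t\frac{p_k}{p_k^+}-1\le\beta\Big[-\sum_jp_j(\bar h_{kj}-\bar h_{jk})+4\varepsilon+\frac\varepsilon{25\pi_k}\Big]. \tag{17}
$$

(i) Put $q_k=a_k(y)/\pi_k$ and $e_k=|q_k-r_k|$. By (12), $\sum p_ke_k^2\le X$. Multiplying (17) by $p_kq_k^2$ and summing gives

$$
\frac{\mathbb E_t\rho(y,p^+)-\rho(y,p)}\beta\le-\sum_{i,j}p_ip_j(q_i^2-q_j^2)\bar h_{ij}+\sum_kp_kq_k^2\Big(4\varepsilon+\frac\varepsilon{25\pi_k}\Big).
$$

Since $q_k^2\le3\bar a^2+3(r_k-\bar a)^2+3e_k^2$, the last sum is at most $13\varepsilon G^2+\frac6{25}(\rho+X)$.

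For the double sum, let $u=r_i-r_j$, $w=r_i+r_j$ and $e=e_i+e_j$, and let $\chi$ be the bound in Lemma 2. Then $|q_i^2-q_j^2-uw|\le2we+e^2$ and $|w\bar h_{ij}-u|\le\chi$. Hence

$$
(q_i^2-q_j^2)\bar h_{ij}\ge u^2-|u|\chi-2e(|u|+\chi)-e^2\ge\tfrac34u^2-C(\chi^2+e^2).
$$

By (3) and (11), the double sum is at least $\frac32\rho-C\tau(G^2+\rho/\varepsilon)-CX$. This proves (i), because $\frac32-\frac6{25}>\frac54$ and $\tau\le c_0\varepsilon$.

(ii) Part (i) with $y=x_t$ bounds the mean of $v(x_t,p^+)-v(x_t,p)$. On the event $(I_t,I_{t+1})=(i,j)$, replacing $x_t$ by $x^+$ changes this difference by at most

$$
\sum_{k\in\{i,j\}}\frac{2a_kD+D^2}{N^2}\cdot\frac{2\beta}{p_k^2}\le2\beta(2R_{ij}\omega_{ij}D+\omega_{ij}^2D^2).
$$

By Lemma 1 and $\tau\omega_{ij}\le2$, its conditional mean is at most $C\beta\tau\omega_{ij}R_{ij}^2$. By (11), the average over $(i,j)$ is at most $\beta\rho/4+C\beta\varepsilon G^2$.

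(iii) Suppose $r_k\ge7G$. Then $R_{kj}\le2(r_k+r_j)$, so both $\bar h_{kj}$ and $-\bar h_{jk}$ are within $C\sqrt{c_0}$ of $(r_k-r_j)/(r_k+r_j)$. This ratio is convex in $r_j$, so its $p$-average is at least $(r_k-\bar a)/(r_k+\bar a)\ge3/4$. The bracket in (17) is thus at most $-\frac32+\frac2{25}+C\sqrt{c_0}\le-1$.

If $r_k<7G$, the bracket is at most $3$, and $1/\pi_k\le8G/(a_k+\varepsilon G)$. Both cases give (iii). ∎

### A.4 A slowly moving reference point

For the analysis only, define $y_1=x_1$ and $y_{t+2}=y_t+\beta(x_t-y_t)$. Put $P_t=\rho(y_t,p_t)$ and $X_t=L^2\|x_t-y_t\|^2/\varepsilon$.

**Lemma 4 (Tracking).** For a universal $C_1\ge1$, the quantity $Y=P+2C_1X$ satisfies $\rho\le2Y$, the pathwise bound $Y^+\le C(Y+G^2+D^2/\varepsilon)$, and

$$
\mathbb E_tY^+\le(1-\beta/5)Y+C\beta\Big[\Big(\varepsilon+\frac{\tau^2}{\varepsilon\beta}\Big)G^2+\kappa\|\nabla F\|^2\Big]. \tag{18}
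$$

*Proof.* Inequality (12) gives $\rho\le2P+2X$ and $P\le2\rho+2X$. With Young's inequality it also gives

$$
P^+\le(1+\beta/4)\rho(y_t,p^+)+5\beta X.
$$

Lemma 3(i) then yields $\mathbb E_tP^+\le(1-\beta/4)P+C_1\beta(\varepsilon G^2+X)$, which defines $C_1$.

Let $\Delta=x^+-x_t$. By (13), (14) and the $L$-smoothness of $F$,

$$
\|\mathbb E_t\Delta+2\eta\nabla F\|\le\eta(2\nu+\mathbb E_tD_t)\le C\eta\tau G. \tag{19}
$$

Now $x^+-y^+=(1-\beta)(x_t-y_t)+\Delta$. Separating the mean of $\Delta$ and using convexity gives

$$
\mathbb E_tX^+\le(1-\beta)X+\frac{L^2\|\mathbb E_t\Delta\|^2}{\varepsilon\beta}+\frac{\mathbb E_tD^2}\varepsilon
\le(1-\beta)X+C\beta\kappa\|\nabla F\|^2+\frac{C\tau^2W}\varepsilon.
$$

Add $2C_1$ times this to the bound for $P^+$. Since $W\le G^2+2Y$ and $\tau^2/\varepsilon\le c_0^2\beta$, we obtain (18).

The pathwise bound follows from $X^+\le2X+2D^2/\varepsilon$ and $\rho(y_t,p^+)\le2v(y_t,p)\le4v+4X$. ∎

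Sum (18) over odd $t$ and use $Y_1\le v_1$, $\rho\le2Y$ and (16). This proves (5).

### A.5 Time spent near a vanishing gradient

Put $A_i=\nabla^2f_i(x_t)$ and $B=L^2/H$, and define

$$
\sigma_i=\eta\bar a\|A_i\|_F\le\tau G,\qquad J=G^2+\frac{GW}B,\qquad
\Theta=G\Big\langle\frac{\sigma_i^2}{a_i+\varepsilon G}\Big\rangle.
$$

At any $t$, split the step as $x_{t+1}-x_t=\zeta+\zeta'$, where $\zeta=-\eta(z_t^\top g_{I_t})z_t/\pi_{I_t}$. Taylor's theorem gives, for every $i$,

$$
\|\nabla f_i(x_{t+1})-g_i-A_i\zeta\|\le Q:=L\|\zeta'\|+\min\{D_t^2/(2B),\,2D_t\}.
$$

The bounds on $b_t$ give $\mathbb E_tL\|\zeta'\|\le\tau^2G$ and $\mathbb E_tL^2\|\zeta'\|^2\le C\tau^2\nu^2/\varepsilon\le C\tau^3G^2$. The square of the minimum is at most $D_t^3/B$. By (14),

$$
\mathbb E_tQ\le C\min\{\tau^2J/G,\ \tau G\},\qquad \mathbb E_tQ^2\le C\tau^3J/\beta. \tag{20}
$$

Since $\mathbb E_t\zeta=-\eta\nabla F$, the mean change of every $g_i$ has norm at most $\delta:=L\eta\|\nabla F\|+\mathbb E_tQ$. By (20) and Cauchy–Schwarz,

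$$
\mathbb A[G\delta]\le L\eta\sqrt{M_2\Psi_T}+C\tau^2\mathbb A[J],\qquad
\mathbb A[\delta^2]\le2L^2\eta^2\Psi_T+C\tau^3\mathbb A[J]. \tag{21}
$$

Isotropy bounds the fluctuation $A_i\zeta$ from both sides. For a unit vector $e$ and a matrix $A$, let $\xi=|z^\top e|\,\|Az\|$. Then $\mathbb E\xi^2=\|A\|_F^2+2\|Ae\|^2$. Cauchy–Schwarz and Minkowski's inequality give $\mathbb E\xi^4\le105\|A\|_F^4$. Hölder's inequality $(\mathbb E\xi^2)^3\le(\mathbb E\xi)^2\,\mathbb E\xi^4$ then gives $\mathbb E\xi\ge\|A\|_F/11$. Averaging over $I_t$,

$$
\mathbb E_t\|A_i\zeta\|\ge\sigma_i/11,\qquad
\mathbb E_t\|A_i\zeta\|^2\le3\eta^2v\|A_i\|_F^2\le3\sigma_i^2+3\tau^2\rho. \tag{22}
$$

**Lemma 5 (Occupation).**

$$
\mathbb A[\Theta]\le C\ell\Big(G_1^2/T+\sqrt{\tau M_4/T}+L\eta\sqrt{M_2\Psi_T}+\tau^2\mathbb A[J]\Big).
$$

*Proof.* For $\lambda>0$, define a convex function on $\mathbb R^d$ by

$$
\psi_\lambda(g)=\|g\|+\frac1\ell\int_0^{\|g\|}\log\Big(1+\frac{\min\{u,\lambda\}}{\varepsilon\lambda}\Big)du.
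$$

It is 2-Lipschitz and lies between $\|g\|$ and $2\|g\|$. On $\|g\|<\lambda$, its second summand has Hessian at least $I_d/(\ell(\|g\|+\varepsilon\lambda))$. The radial eigenvalue equals this bound, and the tangential ones are no smaller because $\log(1+u)\ge u/(1+u)$.

Suppose $\|g\|\le\lambda/4$, and put $b=\|g\|+\varepsilon\lambda$. For any $\xi\in\mathbb R^d$ and $0\le u\le b/(b+\|\xi\|)$, that Hessian at $g+u\xi$ is at least $I_d/(2\ell b)$. Taylor's formula with integral remainder, together with convexity for larger $u$, gives

$$
\psi_\lambda(g+\xi)\ge\psi_\lambda(g)+w^\top\xi+\frac{\|\xi\|^2}{4\ell(b+\|\xi\|)},
$$

where $w$ is a subgradient at $g$, of norm at most 2. For general $g$, the inequality holds without its last term.

Take $g=g_i$ and $\xi=A_i\zeta$. The map $u\mapsto u^2/(b+u)$ is convex and increasing. Jensen's inequality, (22) and $\sigma_i\le\varepsilon G$ therefore give

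$$
\mathbb E_t\psi_\lambda(\nabla f_i(x_{t+1}))\ge\psi_\lambda(g_i)-2\delta+\frac{\sigma_i^2\,\mathbf1\{a_i\le G/8,\ G/2\le\lambda\le G\}}{C\ell(a_i+\varepsilon G)}. \tag{23}
$$

The relevant scale $\lambda$ is random, so we integrate over scales. Set

$$
U_\lambda(x)=\nu/\tau+\langle\psi_\lambda(\nabla f_i(x))\rangle\in[G(x),2G(x)],\qquad
\Phi(x)=\int_0^\infty(U_\lambda(x)-\lambda)_+\,d\lambda.
$$

Then $0\le\Phi\le2G^2$. At $x_t$, the integrand vanishes for $\lambda\ge2G$ and equals $U_\lambda-\lambda$ for $\lambda\le G$. Restrict the integral for $\Phi_{t+1}$ to $[0,2G_t]$, apply Jensen's inequality to the positive part, and insert (23). This gives

$$
\mathbb E_t\Phi_{t+1}\ge\Phi_t-4G\delta+\frac G{C\ell}\Big\langle\frac{\sigma_i^2\mathbf1\{a_i\le G/8\}}{a_i+\varepsilon G}\Big\rangle.
$$

The examples with $a_i>G/8$ contribute at most $8\tau^2G^2\le8\tau^2J$ to $\Theta$. Finally, (15) gives $\mathbb EG_{T+1}^4\le G_1^4+C\tau TM_4$, so $\mathbb E\Phi_{T+1}\le2G_1^2+C\sqrt{\tau TM_4}$. Sum over $t$ and use (21). ∎

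### A.6 Closing the drift

Let $\Sigma=\langle\sigma_i^2/\pi_i\rangle$. We first bound $\Sigma$ in terms of $\Theta$.

A displacement of length at most $D/L$ changes $\sigma_i$ by at most $\tau D(1+G/B)$. It thus changes $\sigma_i^2$ by at most $\tau^2D(2G+D)(1+G/B)$. For either choice of $D$ in Lemma 1, this has conditional mean at most $C\tau^3J$. For odd $t$, Lemma 3(iii) now gives

$$
\mathbb E_t\Sigma_{t+1}\le\Sigma+\frac{C\tau^3J}\varepsilon,\qquad
\mathbb E_t\Sigma_{t+2}\le(1-\beta)\Sigma+32\beta\Theta+\frac{C\tau^3J}\varepsilon.
$$

Summing, with $\Sigma_1\le\tau^2G_1^2\le\beta G_1^2$, we obtain

$$
\mathbb A[\Sigma]\le C\Big(\frac{G_1^2}T+\mathbb A[\Theta]+\frac{\tau^3}{\varepsilon\beta}\mathbb A[J]\Big). \tag{24}
$$

Next, expand $\|\nabla f_i(x_{t+1})\|^2$ around $g_i$. By (22), (11) and Young's inequality, at every $t$,

$$
\begin{aligned}
\mathbb E_tv(x_{t+1},p_t)-v_t
&\le2\langle r\rangle\delta+6\Sigma+\frac{6\tau^2\rho}\varepsilon+\frac{2\mathbb E_tQ^2}\varepsilon\\
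&\le\frac\beta7\rho+2G\delta+\frac{8\delta^2}{\varepsilon\beta}+6\Sigma+\frac{2\mathbb E_tQ^2}\varepsilon.
\end{aligned}
$$

Sum this over all $t\le T$, and add Lemma 3(ii) over odd $t$. The left sides telescope to $\mathbb Ev_{T+1}-v_1\ge-v_1$. By (16), the transfers contribute at most $-\frac14\beta T\mathbb A[\rho]+C\beta\varepsilon TM_2$. Since $\frac14>\frac17$,

$$
\beta\mathbb A[\rho]\le C\Big(\frac{v_1}T+\beta\varepsilon M_2+\mathbb A[G\delta]+\frac{\mathbb A[\delta^2]}{\varepsilon\beta}+\mathbb A[\Sigma]+\frac{\mathbb A[Q^2]}\varepsilon\Big).
$$

Inserting (20), (21), (24) and Lemma 5 yields

$$
\mathbb A[\rho]\le C\Big[\frac{v_1+\ell G_1^2}{\beta T}+\varepsilon M_2+\kappa\Psi_T+\frac\ell\beta\Big(L\eta\sqrt{M_2\Psi_T}+\sqrt{\tau M_4/T}\Big)+\alpha\mathbb A[J]\Big].
$$

Finally, $J=G^2+G^3/B+G\rho/B$. Young's inequality and $\rho\le G^2/\beta$ give, for the constant $C$ just obtained,

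$$
C\alpha J\le\frac\rho2+(C\alpha+\beta)G^2+\frac{C^2\alpha^2G^4}{\beta B^2}.
$$

Absorbing $\rho/2$ proves (6), and with it Theorem 1. ∎

## Appendix B. Parameter balance and trajectory moments

This appendix proves Theorem 2. In both regimes $\varepsilon\to0$, $\tau/\beta\to0$ and $\nu/\tau=O(1)$. Appendix A therefore applies for large $T$.

### B.1 Regret and stationarity

We use the identity $\mathbb E[(z^\top g)^2\|z\|^2]=n\|g\|^2$, the bounds on $b_t$, and (11). They give

$$
\mathbb E_t\|x_{t+1}-x_t\|^2\le\eta^2n\big(v+C\nu\langle r\rangle+C\nu^2/\varepsilon\big)\le\eta^2n\big(\bar a^2+C\rho+C\tau G^2\big).
$$

Combine this with $L_F$-smoothness and (13), and sum over $t$:

$$
\Psi_T\le\frac{\Delta_F}{\eta T}+\frac{L_F\eta}2\mathcal D_T+CL_F\eta n\big(\mathbb A[\rho]+\tau M_2\big)+\nu\sqrt{\Psi_T}. \tag{25}
$$

In both regimes $M_2=O(1)$ and $\nu^2=O(1/T)$. Hence

$$
\Psi_T\le O(T^{-1/2})(1+\mathbb A[\rho]). \tag{26}
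$$

In regime (a), $M_4=O(1)$, and each of

$$
\frac\ell{\beta T},\qquad \alpha,\qquad \frac{\alpha^2}\beta,\qquad \kappa T^{-1/2},\qquad \frac{\ell T^{-3/4}}\beta
$$

is $O(\varepsilon)$. In regime (b), each of $1/(\beta T)$, $\tau^2/(\varepsilon\beta)$ and $\kappa T^{-1/2}$ is $O(\varepsilon)$.

Substitute (26) into (6) or (5), respectively. In both cases $\mathbb A[\rho]\le O(\varepsilon)(1+\mathbb A[\rho])$, so $\mathbb A[\rho]=O(\varepsilon)$. Then $\Psi_T=O(T^{-1/2})$, and (25) gives (7).

### B.2 The growth condition bounds the fourth moment

Bounded gradients clearly imply (8). If $f_i\ge f_i^*$ for all $i$, then $a_i^2\le2L(f_i-f_i^*)$, which also implies (8).

Assume (8), and enlarge $L$ so that $L\ge K_1$. This does not change the algorithm. In this subsection, redefine

$$
G(x)^2=2L(F(x)-F_*)+2K_0+2(\nu/\tau)^2.
$$

Then $G\ge\bar a+\nu/\tau$. Also $G$ is $L$-Lipschitz, because $\|\nabla F\|^2\le2L(F-F_*)$. Sections A.1–A.4 use no other property of $G$, so their conclusions still hold.

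Let $t$ be odd and $D=D_t+D_{t+1}$. Smoothness, (19) and (14) give

$$
\mathbb E_t[(G^+)^2-G^2]\le-4L\eta\|\nabla F\|^2+C\tau^2W.
$$

Moreover, $|(G^+)^2-G^2|\le2GD+D^2$, whose conditional second moment is at most $C\tau^2G^2W$. Since $W\le G^2+2Y$,

$$
\mathbb E_t(G^+)^4\le G^4-8L\eta G^2\|\nabla F\|^2+C_2\tau^2G^2(G^2+Y)
$$

for a universal $C_2$.

The pathwise bound of Lemma 4 and (14) give $\mathbb E_t[(2GD+D^2)Y^+]\le C\tau G^2(G^2+Y)$. Together with (18), this yields

$$
\mathbb E_t[(G^+)^2Y^+]\le(1-\beta/6)G^2Y+C\beta G^2\big(G^2+\kappa\|\nabla F\|^2\big).
$$

Hence $\mathcal L=G^4+6C_2\tau^2G^2Y/\beta$ satisfies

$$
\mathbb E_t\mathcal L^+\le(1+C\tau^2)\mathcal L+(C\tau^2\kappa-8L\eta)G^2\|\nabla F\|^2.
$$

Under the schedule in (a), $\tau^2\kappa=O(T^{-7/8})=o(\eta)$, so the last term is nonpositive for large $T$. Thus $\mathbb EG_t^4\le e^{C\tau^2T}\mathcal L_1=O(1)$ for odd $t$. Inequality (15) covers even $t$. Since $\bar a\le G$, Theorem 2 is proved. ∎

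## Appendix C. Proof of the lower bound

Notation in this appendix is local, apart from $\rho$, $v$, $\mathcal F_t$ and $\mathbb A$. The constant $K$ and the $o(1)$ terms depend only on $c_\eta$, and not on the sampler.

The proof tracks how well the sampler knows $X_t=1+u^\top x_t$. Small regret requires knowing $|X_t|$ to accuracy $\eta^{5/8}$. Updates from the first two examples erase this knowledge, and regaining it costs regret.

### C.1 Small regret forces accurate prediction

Let $\mathcal O_t$ be generated by the seed and $(I_k,s_k)_{k<t}$. Put $\gamma=\eta/3$ and $m_t=p_{3,t}/p_{1,t}\ge p_{3,t}$. The gradient norms are $(1,1,|X|)$. Keeping only the pair $\{1,3\}$ in (3) gives

$$
(|X|-m)^2\le9\rho m,\qquad\text{and hence}\qquad m\le2|X|+9\rho. \tag{27}
$$

Define $\theta$ by

$$
\theta\eta^{3/4}=\frac1T\,\mathbb E\min\Big\{\sum_{t\le T}\rho_t,\ T\Big\}. \tag{28}
$$

We show that $\theta$ is bounded below by a positive constant, so we may assume $\theta\le1$. The events $\mathcal E_t=\{\sum_{k\le t}\rho_k\le T\}\in\mathcal F_t$ decrease in $t$. Both $\mathbb P(\mathcal E_t^c)$ and $\mathbb A[\rho\mathbf1_{\mathcal E}]$ are at most $\theta\eta^{3/4}$.

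Central differences are exact on (9), and $v\le1+X^2+\rho$. For $\eta\le1/9$, therefore,

$$
\mathbb E_tX_{t+1}^2\le(1-2\gamma)X^2+3\eta^2v\le(1-\gamma)X^2+3\eta^2(1+\rho).
$$

Multiply by $\mathbf1_{\mathcal E_t}$ and sum. As $X_1=1$, we get $\gamma\mathbb A[X^2\mathbf1_{\mathcal E}]\le1/T+6\eta^2$. By (27) and Cauchy–Schwarz,

$$
\mathbb A[(|X|+m)\mathbf1_{\mathcal E}]\le K\sqrt\eta,\qquad
\mathbb A\big[\,\big||X|-m\big|\,\mathbf1_{\mathcal E}\big]\le K\sqrt\theta\,\eta^{5/8}. \tag{29}
$$

Set $\omega=\eta^{-5/8}$ and

$$
\phi_{j,t}=\mathbb E[\cos(j\omega X_t)\mid\mathcal O_t]\quad(j=1,2),\qquad S_t=\phi_{1,t}^2+\phi_{2,t}^2\in[0,2].
$$

Cosine is even and $m_t$ is $\mathcal O_t$-measurable. So (29) gives $\mathbb A|\phi_j-\cos(j\omega m)|\le K\sqrt\theta+o(1)$, and also $\mathbb A[p_3]=o(1)$. For every real $y$,

$$
\cos^2y+\cos^22y=4\cos^4y-3\cos^2y+1\ge\tfrac7{16}.
$$

It follows that

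$$
\mathbb A[(1-p_3)S]\ge\tfrac7{16}-K\sqrt\theta-o(1). \tag{30}
$$

### C.2 Maintaining the prediction costs regret

Given $\mathcal O_t$, the index $I_t$ is independent of $X_t$.

**The first two examples.** If $I_t\in\{1,2\}$, then $s_t=\pm w^\top z_t$ and $X_{t+1}=X_t-\gamma s_tu^\top z_t/p_{I_t,t}$. The variables $s_t$, $u^\top z_t$ and $X_t$ are conditionally independent. Thus

$$
\phi_{j,t+1}^2=\phi_{j,t}^2\exp\big(-j^2\omega^2\gamma^2s_t^2/p_{I_t,t}^2\big)\le\phi_{j,t}^2\,e^{-\omega^2\gamma^2s_t^2}.
$$

The last factor has mean $(1+2\omega^2\gamma^2)^{-1/2}\le1-\omega^2\gamma^2/2=1-\eta^{3/4}/18$.

**The third example.** If $I_t=3$, then $s_t\sim\mathcal N(0,X_t^2)$ given $X_t$. Let $\tilde\phi_j=\mathbb E[\cos(j\omega X_t)\mid\mathcal O_{t+1}]$. Given $\mathcal O_t$ and $I_t=3$, it has mean $\phi_{j,t}$. We bound its variance.

Let $X,X'$ be independent draws from the law of $X_t$ given $\mathcal O_t$. Let $q_x$ be the density of $\mathcal N(0,x^2)$ with respect to Lebesgue measure plus a unit atom at zero, and put $\bar q=\mathbb Eq_X$. Bayes' formula gives

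$$
\tilde\phi_j-\phi_{j,t}=\frac{\mathbb E[(\cos j\omega X-\cos j\omega X')(q_X(s)-q_{X'}(s))]}{2\bar q(s)}\quad\text{at }s=s_t.
$$

By Cauchy–Schwarz,

$$
\frac{(\mathbb E|q_X-q_{X'}|)^2}{\bar q}\le4\,\mathbb E(\sqrt{q_X}-\sqrt{q_{X'}})^2\le16\,\mathbb E(\sqrt{q_X}-\sqrt{q_m})^2.
$$

A Gaussian integral gives

$$
\int(\sqrt{q_x}-\sqrt{q_m})^2=2-2\sqrt{\frac{2|x|m}{x^2+m^2}}\le\frac{2(|x|-m)^2}{x^2+m^2}.
$$

Using $p_3\le\min\{1,m\}$ and (27), we conclude that

$$
p_3\operatorname{Var}(\tilde\phi_j\mid\mathcal O_t,I_t=3)\le32\,\mathbb E[\min\{1,9\rho_t\}\mid\mathcal O_t].
$$

The average of the right side under $\mathbb A$ is at most $320\,\theta\eta^{3/4}$.

The update also moves $X_t$, by $\gamma|X_t|(u^\top z_t)^2/p_3$ in absolute value. Hence

$$
\mathbb E\big[\mathbf1\{I_t=3\}\,|\phi_{j,t+1}^2-\tilde\phi_j^2|\big]\le4\omega\gamma\,\mathbb E[|X_t|\mathbf1_{\mathcal E_t}]+4\,\mathbb P(\mathcal E_t^c).
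$$

By (29), its time average is at most $K\eta^{7/8}+4\theta\eta^{3/4}$.

**Combining the cases.** Summing the expected increments of $S_t$ gives

$$
-\frac2T\le\frac{\mathbb ES_{T+1}-\mathbb ES_1}T\le-\frac{\eta^{3/4}}{18}\mathbb A[(1-p_3)S]+K\theta\eta^{3/4}+K\eta^{7/8}.
$$

Divide by $\eta^{3/4}$ and use (30). The result is $\frac7{16}\le K\sqrt\theta+o(1)$. So $\theta$ is bounded below for large $T$, and (28) gives

$$
\mathbb E\min\Big\{\sum_{t\le T}\rho_t,\ T\Big\}\ge2c\,T^{5/8} \tag{31}
$$

for some $c>0$ depending only on $c_\eta$. This proves part (a).

### C.3 Samplers that see the directions

We use the following result of Diaconis, Eaton and Lauritzen (1992); see also Jiang (2006, Theorem 1). Any block of fixed size of a Haar-distributed $d\times d$ orthogonal matrix, multiplied by $\sqrt d$, converges in total variation to a matrix of independent standard normals as $d\to\infty$.

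Fix $T$. Choose the orthonormal pair $u,w$ uniformly at random, let $U$ have rows $u^\top,w^\top$, and put $Z=(z_1,\dots,z_T)$. For $d\ge T$, write $Z=V(Z^\top Z)^{1/2}$, where $V$ has orthonormal columns. Then

$$
UZ=(\sqrt d\,UV)(Z^\top Z/d)^{1/2}.
$$

Given $Z$, the matrix $UV$ is distributed as a $2\times T$ Haar block. Also $Z^\top Z/d\to I_T$ in probability. Hence the total variation distance between $(Z,UZ)$ and $(Z,Z')$ tends to zero, where $Z'$ is an independent $2\times T$ standard Gaussian matrix.

Because $x_1=0$, the sampler can reconstruct the iterates from past directions, indices and differences. The sequence $(\rho_t)$ is thus a function of $(Z,UZ)$ and independent randomness. Replacing $UZ$ by $Z'$ produces the two-dimensional problem with a difference-based sampler whose seed contains $Z$, and (31) applies to that sampler.

The variable in (31) is bounded by $T$. For $d$ large enough, uniformly over samplers, the replacement therefore changes its expectation by at most $cT^{5/8}$. So $\mathbb E\sum_t\rho_t\ge cT^{5/8}$ on average over $(u,w)$, and hence for at least one pair. This proves part (b). ∎
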